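# Boosting Variational Inference Without Bounded Curvature: Near-Optimal Rates for General Component Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference (VI) approximates a posterior by a mixture that gains one component per iteration. Its standard analysis gives an $O(1/T)$ rate when the Kullback–Leibler (KL) divergence has bounded curvature over the component family. That condition can fail for a family of two Gaussians. We replace the curvature by a *batch curvature*, which exceeds it by at most one and is often finite when the curvature is not. The batch curvature controls the unmodified fixed-step algorithm, with an inexact oracle and an arbitrary target. We then bound it by the errors of the best sparse mixtures. For every family of bounded Rényi diameter of some order above one, and every $\beta\in(0,1]$, it follows that boosting has worst-case error at most $T^{-\beta+o(1)}$ if and only if every mixture can be pruned to $T$ components with squared Hellinger error at most $T^{-\beta+o(1)}$. We also prove that boosting with the residual ELBO converges at rate $1/T$, up to logarithms, over Gaussians with unbounded means and covariances.

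## 1 Introduction

Posterior distributions are seldom available in closed form. VI replaces the posterior by the nearest member of a tractable family, so its accuracy is limited by that family. Boosting lifts this limit by building a mixture. Each round calls a linear minimization oracle (LMO) for a new component and averages it into the current approximation [2, 4].

A user of this method needs to know how many rounds a given family requires. Locatello, Dresdner, Khanna, Valera and Rätsch [1] address this through the Frank–Wolfe (FW) curvature constant. Their Theorem 2 states that the constant is finite whenever the parameter space is bounded, which would give error $O(1/T)$ after $T$ rounds.

However, the curvature is within a factor of two of the $\chi^2$ diameter of the family. It is therefore infinite for $\{\mathcal N(0,1),\mathcal N(0,2)\}$, and that theorem does not hold as stated. An infinite curvature also does not show that the algorithm is slow.

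One obstruction to fast convergence is evident: after $T$ rounds the approximation has only $T$ components. We show that, down to the rate $1/T$ and up to logarithms, this is the only obstruction. Our contributions are the following.

- We prove a convergence theorem for fixed-step boosting in which the batch curvature replaces the curvature (Theorem 3). It covers inexact oracles and the duality gap.
- We bound the batch curvature by best sparse approximation errors. This gives a necessary and sufficient condition for each polynomial rate up to $1/T$ (Theorem 5). Both a logarithmic loss and the floor $1/T$ are unavoidable (Proposition 6).
- We give a rate for the residual ELBO (RELBO) of [1] over an unbounded parameter space (Corollary 7).
- We recover the $O(1/T)$ rate for the usual compact families, and determine the exact dimension-free exponent for a bounded class of mean-field Gaussians (Corollary 8).

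### 1.1 Related work

Boosting VI was introduced in [2, 3]. It was analyzed as an instance of FW [5] in [4], for truncated densities, and then in [1]. Guha, Bhattacharya and Pati [6] recognized the role of the $\chi^2$ divergence in the curvature. They proved an $O(1/T)$ rate for isotropic Gaussians with bounded means and variance ratio below two. Dresdner et al. [7] bound the error by an average of local curvature estimates, which they control through the global curvature. Campbell and Li [8] showed that the RELBO step can degenerate, and obtained general guarantees by changing to the Hellinger objective and a different oracle. We keep the KL objective and the linear oracle.

FW is also known to converge under Hölder-type relaxations of bounded curvature [9, 10]. These conditions still concern the worst single step. Lemma 4(ii) recovers rates of that kind.

The batch curvature is a logarithmically weighted form of the $\chi^2$ information of a mixture. That quantity appears in the approximation bounds of Li and Barron [11] and, for the reverse KL divergence, of Huix et al. [12]. Their arguments average the next component over a comparison mixture, so they do not control the component chosen by an LMO. Han and Niles-Weed [13] study its supremum, the $\chi^2$ capacity, and Lemma 4(iii) adapts the subadditivity of this capacity over unions.

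Two further ingredients have precedents. Telescoping logarithms pointwise is a standard potential argument in online learning; see for example [14]. Our extraction of nearly disjoint components follows the idea of Rosenthal's lemma [15]. Comparisons between greedy methods and intrinsic approximation quantities are well established in Hilbert spaces [16]. We know of no earlier result of this kind for KL boosting with a linear oracle.

Section 2 sets up the problem and Section 3 states the main results. Section 4 treats the RELBO and Section 5 gives examples. All proofs are in Appendix A.

**Notation.** Densities are strictly positive and taken with respect to one $\sigma$-finite measure. We write $\langle u,v\rangle=\int uv$ and $s(\mathsf E)=\int_{\mathsf E}s$. The set of finite mixtures of a family $\mathcal S$ is $\operatorname{conv}(\mathcal S)$. The letter $c$ denotes absolute constants. For $a>0$, let
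$$R_a(\mathcal S)=\sup_{s,s'\in\mathcal S}\int s\,(s/s')^a .$$
This is finite exactly when $\mathcal S$ has bounded Rényi diameter of order $1+a$. By joint convexity of the integrand, $R_a(\operatorname{conv}\mathcal S)=R_a(\mathcal S)$.

## 2 Variational inference over mixtures

Let $p$ be the posterior and $\mathcal A$ the family of components, also called atoms. We assume that $D^{KL}(s\|p)$ and $D^{KL}(s\|s')$ are finite for all $s,s'\in\mathcal A$, with no uniform bound. The goal is to approach
$$f^\star=\inf_{q\in\operatorname{conv}(\mathcal A)}f(q),\qquad f(q)=D^{KL}(q\|p).$$
The infimum may be positive and need not be attained. For $q,y\in\operatorname{conv}(\mathcal A)$ we have the identity
$$\langle q-y,\log(q/p)\rangle=f(q)-f(y)+D^{KL}(y\|q).\tag{1}$$

The error and the duality gap of an iterate $q_t$ are
$$h_t=f(q_t)-f^\star,\qquad g_t=\sup_{s\in\mathcal A}\langle q_t-s,\log(q_t/p)\rangle .$$
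By linearity, the supremum is unchanged if taken over $\operatorname{conv}(\mathcal A)$. Hence (1) gives, for any two iterates,
$$h_t\le g_t,\qquad D^{KL}(q_u\|q_t)\le g_t+h_u.\tag{2}$$

## 3 Frank–Wolfe boosting with unbounded curvature

We study the fixed-step method, which is Variant 0 in [1] and the variant used in its real-data experiments. Its first step has size one, so we begin the description at $q_1$.

> **Algorithm 1 (fixed-step boosting).** Fix oracle tolerances $\delta\in(0,1]$ and $\zeta\ge0$, and set $\gamma_t=2/(\delta t+2)$.
>
> 1. Take $s_0\in\mathcal A$ and set $q_1=s_0$.
> 2. For $t=1,\dots,T-1$, obtain $s_t\in\mathcal A$ with
> $$\langle q_t-s_t,\log(q_t/p)\rangle\ge\delta g_t-\zeta\gamma_t,\tag{3}$$
> and set $q_{t+1}=(1-\gamma_t)q_t+\gamma_ts_t$.

The approximate LMO of [1] is the case $\zeta=0$. The exact LMO has, in addition, $\delta=1$. The normalizing constant of $p$ cancels in (3).

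The classical analysis uses the curvature
$$C_{f,\mathcal A}=\sup_{s\in\mathcal A,\ q\in\operatorname{conv}(\mathcal A),\ 0<\gamma\le1}\ \frac2{\gamma^2}D^{KL}\big(q+\gamma(s-q)\,\big\|\,q\big).$$

**Theorem 1** ([5], in the form given in [1])**.** *If $\zeta=0$ and $s_0$ is the oracle's answer at some $q_0\in\operatorname{conv}(\mathcal A)$, then*
$$h_T\le \frac{2\,(C_{f,\mathcal A}/\delta+h_0)}{\delta T+2}.$$

The next statement identifies when this bound is finite. An upper bound of this type is used in [6].

**Proposition 2.** *We have $R_1(\mathcal A)-1\le C_{f,\mathcal A}\le2(R_1(\mathcal A)-1)$. In particular, $C_{f,\mathcal A}=\infty$ if $\mathcal A$ contains $\mathcal N(0,1)$ and $\mathcal N(0,2)$.*

**Discussion.** The proof of Theorem 2 in [1] evaluates the limit $\gamma\to0$ as $\int(s-q)^2$. The correct limit is $\int(s-q)^2/q$, which bounded parameters do not control.

### 3.1 The batch curvature

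The curvature measures each new atom against the current mixture alone. We measure a batch of atoms against a mixture that already contains the batch. For $\mathcal S\subset\mathcal A$, define
$$B_T(\mathcal S)=\sup\ \frac1n\sum_{i=1}^n\int\frac{s_i^2}{q+m}\Big(1+\log\Big(1+\frac mq\Big)\Big),\qquad m=\frac1n\sum_{i=1}^ns_i .\tag{4}$$
The supremum is over $1\le n\le T$, $q\in\operatorname{conv}(\mathcal S)$ and $s_1,\dots,s_n\in\mathcal S$, with repetitions allowed. It involves neither the target nor the order of the atoms.

**Theorem 3.** *Let $\mathcal S\subset\mathcal A$ contain the atoms $s_0,\dots,s_{T-1}$ of a run of Algorithm 1. Then*
$$h_T\le\frac{c}{\delta T+2}\Big(h_1+\frac\zeta\delta+\frac{B_T(\mathcal S)}{\delta^2}\Big).$$
*If $\delta T\ge62$, the same bound holds for $\min_{1\le t<T}g_t$.*

**Lemma 4.** *For every $\mathcal S$, $T$ and $a\in(0,1]$:*

*(i) $B_T(\mathcal S)\le1+C_{f,\mathcal S}$.*

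*(ii) $B_T(\mathcal S)\le(2/a)\,R_a(\mathcal S)\,T^{1-a}$.*

*(iii) If $\mathcal S$ is a union of $N$ sets, each with $R_3\le K$, then $B_T(\mathcal S)\le(4/a)\,N\sqrt K\,\log(eR_a(\mathcal S))$.*

**Discussion.** By (i), Theorem 3 gives the $O(1/T)$ rate whenever Theorem 1 does, at the cost of larger constants and one more factor $1/\delta$. By (iii), it gives this rate for many families of infinite curvature.

The proof considers windows of about $1/\gamma_t$ steps. Where the density grows by a bounded factor during a window, the second-order terms are at most a multiple of the integrand in (4). Where it grows by more, the growth contributes to the KL divergence between the two ends of the window. By (2), that divergence is controlled by the duality gap, so the algorithm's own descent pays for it.

### 3.2 Comparison with the best sparse mixtures

For $k\ge1$, define the *pruning error*
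$$\varepsilon_k=\sup_{\mathcal F\subset\mathcal A\text{ finite}}\ \sup_{m\in\operatorname{conv}(\mathcal F)}\ \inf_q\int(\sqrt q-\sqrt m)^2 ,$$
where $q$ ranges over mixtures of at most $k$ members of $\mathcal F$, with arbitrary weights. Set $\varepsilon_0=2$. The sequence is nonincreasing and does not refer to any algorithm.

Let $W_T$ be the worst-case error of boosting with the exact LMO. Precisely, it is the supremum of $h_T$ over all subfamilies of $\mathcal A$, all targets, and all runs in which $s_0$ is the oracle's answer at some initial mixture. Both the oracle and $f^\star$ refer to the chosen subfamily. Curvature bounds also hold for all subfamilies at once, so they are bounds on $W_T$ too.

**Theorem 5.** *Suppose that $R=R_a(\mathcal A)<\infty$ for some $a\in(0,1]$. Then*
$$B_T(\mathcal A)\le\frac{c\log(eRT)}{a}\sum_{k=0}^{T-1}\varepsilon_k\log\frac{eT}{k+1},\tag{5}$$
*and*
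$$\varepsilon_T\ \le\ W_T\ \le\ \frac{c\log(eRT)}{a\,T}\sum_{k=0}^{T-1}\varepsilon_k\log\frac{eT}{k+1}.\tag{6}$$
*In particular, for every $\beta\in(0,1]$,*
$$W_T\le T^{-\beta+o(1)}\quad\Longleftrightarrow\quad\varepsilon_T\le T^{-\beta+o(1)} .$$
*If $\varepsilon_k=O(k^{-\beta})$ with $\beta<1$, then $W_T=O(T^{-\beta}\log T)$.*

Two features of (6) cannot be removed from a bound that holds uniformly over families.

**Proposition 6.**

*(i) For every $\beta\in(0,1)$ and $T\ge4^{1/\beta}$, there is a family with $R_{\beta/3}\le7$ and $\varepsilon_k\le2k^{-\beta}$ for all $k\ge1$, for which $W_T\ge T^{-\beta}(\log T-2)$.*

*(ii) For every $T$, there is a family with $R_1\le3$ and $\varepsilon_3=0$, for which $W_T\ge1/(22T)$.*

**Discussion.** The lower bound in (6) applies to every method that outputs $T$ components, including joint global optimization of all components and weights. In the worst case, and at rates slower than $1/T$, such a method can therefore gain only logarithmic factors over fixed-step boosting.

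The Rényi order $a$ may be arbitrarily small. It fixes the exponent in the Hölder-type bound of Lemma 4(ii), but enters (6) only through the constant. Combining (5) with Theorem 3 extends the upper bound to inexact oracles.

## 4 The residual ELBO: a rate without bounded parameters

In the black box implementation of [1], the next atom maximizes
$$\operatorname{RELBO}_t(s)=\mathbb E_s[\log p]-\mathbb E_s[\log q_t]+\lambda_tH(s),$$
where $H$ is the entropy. This regularization is presented there as a heuristic. Theorem 3 can handle it, because it allows additive oracle errors and involves only the atoms actually returned.

**Corollary 7.** *Let $\mathcal A=\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^d,\ \Sigma\succeq\sigma^2I\}$ with $\sigma>0$. Suppose that $-\log p$ is bounded above by a polynomial, and that $p(z)\le Me^{-\|z\|^2/v}$ for some $M$ and some $v\ge\sigma^2$. Take $s_0=\mathcal N(0,vI)$ and $\lambda_t=\gamma_t=2/(t+2)$.*

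*Then $\operatorname{RELBO}_t$ is bounded above on $\mathcal A$ at every step. If each $s_t$ maximizes it to within $\gamma_t$, then*
$$h_T\le C\,(\log eT)^{C'}/T,$$
*where $C$ is independent of $T$ and $C'$ depends only on $d$.*

**Discussion.** The hypotheses hold for a Gaussian prior and a bounded likelihood whose logarithm grows polynomially. This includes the logistic regression and matrix factorization models of [1]. The wide first atom excludes the degeneracy that [8] found for light-tailed initializations. Our weight $\lambda_t$ decays faster than the choice $1/\sqrt{t+1}$ in [1].

**Stopping criterion.** The gap test proposed in [1] certifies accuracy through $h_t\le g_t$. The second part of Theorem 3 shows that a small gap occurs within the same number of rounds as a small error, even when the curvature is infinite.

## 5 Examples

For $\kappa>2$ and $r\ge\kappa-1$, consider the mean-field Gaussian family
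$$\mathcal G_d=\big\{\mathcal N(\mu,\operatorname{diag}v)\text{ on }\mathbb R^d:\ \|\mu\|\le r,\ \ \|v-\mathbf 1\|\le r,\ \ 1\le v_i\le\kappa\big\}.$$
Its parameter set is bounded uniformly in $d$.

**Corollary 8.**

*(i) Let $\mathcal A$ be a Gaussian, product Laplace or product Cauchy family with a compact set of nondegenerate parameters. Then $\sup_TB_T(\mathcal A)<\infty$, so $h_T=O(1/T)$.*

*(ii) We have $\sup_dW_T(\mathcal G_d)=T^{-1/(\kappa-1)+o(1)}$.*

*(iii) Fix a nonnegative sequence $b_i\to0$ and add the constraints $v_i\le1+b_i$ to $\mathcal G_d$. Then $W_T=O(1/T)$ uniformly in $d$.*

**Discussion.** Part (i) restores the rate claimed in [1] for the families named there. Part (ii) shows that bounded parameters alone cannot give a dimension-free $O(1/T)$ guarantee, whatever the algorithm. Part (iii) gives such a guarantee although the curvature is infinite as soon as $b_1\ge1$.

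## 6 Conclusion

For families of bounded Rényi diameter, sparse approximability determines the worst-case polynomial rate of fixed-step boosting VI, down to $1/T$. Bounded curvature is not needed. As in earlier analyses, we count oracle calls and do not address the nonconvex problem inside the oracle. Our proof uses the prescribed step sizes, and we make no claim for the line-search or fully corrective variants.

## References

[1] F. Locatello, G. Dresdner, R. Khanna, I. Valera, G. Rätsch. Boosting black box variational inference. NeurIPS, 2018.

[2] F. Guo, X. Wang, K. Fan, T. Broderick, D. Dunson. Boosting variational inference. arXiv:1611.05559, 2016.

[3] A. Miller, N. Foti, R. Adams. Variational boosting: iteratively refining posterior approximations. ICML, 2017.

[4] F. Locatello, R. Khanna, J. Ghosh, G. Rätsch. Boosting variational inference: an optimization perspective. AISTATS, 2018.

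[5] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[6] B. S. Guha, A. Bhattacharya, D. Pati. Statistical guarantees and algorithmic convergence issues of variational boosting. arXiv:2010.09540, 2020.

[7] G. Dresdner, S. Shekhar, F. Pedregosa, F. Locatello, G. Rätsch. Boosting variational inference with locally adaptive step-sizes. IJCAI, 2021.

[8] T. Campbell, X. Li. Universal boosting variational inference. NeurIPS, 2019.

[9] Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. Mathematical Programming 171, 2018.

[10] J. Peña. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727, 2021.

[11] J. Li, A. Barron. Mixture density estimation. NIPS, 1999.

[12] T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. ICML, 2024.

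[13] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[14] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[15] H. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. Studia Mathematica 37, 1970.

[16] J. Siegel, J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. IEEE Transactions on Information Theory 68, 2022.

## A Proofs

### A.1 Proof of Proposition 2

Let $\varphi(u)=(1+u)\log(1+u)-u$. Then $0\le\varphi(u)\le u^2$ for $u>-1$, and $\varphi(u)\sim u^2/2$ as $u\to0$. Moreover,
$$D^{KL}(q+\gamma(s-q)\|q)=\int q\,\varphi\big(\gamma(s-q)/q\big).$$
The right side is at most $\gamma^2(\int s^2/q-1)\le\gamma^2(R_1-1)$, which gives the upper bound. Fatou's lemma as $\gamma\to0$ gives $C_{f,\mathcal A}\ge\int s^2/q-1$, hence the lower bound.

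For $s=\mathcal N(0,2)$ and $q=\mathcal N(0,1)$, the function $s^2/q$ is a positive constant on $\mathbb R$, so its integral is infinite. ∎

### A.2 Proof of Theorem 3

Write $B=B_T(\mathcal S)$, which we may assume finite, and $K_t=D^{KL}(q_{t+1}\|q_t)$. We first bound the sum of $K_t$ over a window.

**Lemma 9.** *Let $1\le b<b+n\le T$, and suppose that $1/16\le n\gamma_t\le1/2$ for $b\le t<b+n$. Then for every $\theta\in(0,1]$,*
$$\sum_{t=b}^{b+n-1}K_t\le\theta\,(g_b+h_{b+n})+\frac{128B}{\theta n}.$$

*Proof.* Sums run over $b\le t<b+n$. Put $P_t=\prod_{i=b}^{t-1}(1-\gamma_i)$ and $Q_t=q_t/P_t$. Since $\sum\gamma_t\le1/2$, we have $P_t\in[1/2,1]$ for $b\le t\le b+n$. The update becomes
$$Q_{t+1}=Q_t+x_t,\qquad x_t=w_ts_t,\qquad w_t=\frac{\gamma_t}{P_{t+1}}\in[\gamma_t,2\gamma_t]\subset\Big[\frac1{16n},\frac1n\Big].$$
Add $D^{KL}(q_t\|q_{t+1})\ge0$ to $K_t$. Using $\int(s_t-q_t)=0$ and $Q_{t+1}\ge Q_t$, we get
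$$K_t\le\gamma_t\int(s_t-q_t)\log\frac{Q_{t+1}}{Q_t}\le\int x_t\log\frac{Q_{t+1}}{Q_t}.$$

Set $q=q_b$, $q'=q_{b+n}$ and $Q=Q_{b+n}$. Define the nonnegative functions
$$\Phi=\sum x_t\log\frac{Q_{t+1}}{Q_t},\qquad V=\frac{\sum x_t^2}{Q},\qquad\Lambda=\log\frac Qq,\qquad D=q'\log\frac{q'}q-q'+q .$$

At a point where $Q\le8q$, the inequality $\log(1+u)\le u$ gives $\Phi\le\sum x_t^2/q\le8V$.

At a point where $Q>8q$, the logarithms telescope, and
$$\Phi\le\Lambda\max_tx_t\le\Lambda\sqrt{VQ}\le\frac\theta7Q\Lambda+\frac7{4\theta}V\Lambda .$$
Here $Q\le2q'$, so $y=q'/q>4$. It follows that
$$Q\Lambda\le2q'\log(2y)\le3q'\log y\le7D.$$
The last step is the inequality $4\log y\ge7(1-1/y)$. It holds at $y=4$, and the difference of its two sides increases for $y\ge4$.

In both cases $\Phi\le\theta D+(8/\theta)V(1+\Lambda)$. By (2),
$$\int D=D^{KL}(q'\|q)\le g_b+h_{b+n}.$$
With $m=\frac1n\sum s_t$, the bounds on $w_t$ give $(q+m)/16\le Q\le q+m$ and $x_t\le s_t/n$. Hence $\int V(1+\Lambda)\le16B/n$ by (4). Integrating the bound on $\Phi$ proves the lemma. ∎

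We now prove the theorem. Put
$$\tau_t=\delta t+2,\qquad E=h_1+\zeta/\delta+B/\delta^2,\qquad N=\max_{1\le t\le T}\tau_th_t .$$

**Step 1: a crude bound.** Applying (1) with $q=q_t$ and $y=q_{t+1}$, and then (3), gives
$$h_{t+1}\le h_t-\delta\gamma_tg_t+\zeta\gamma_t^2+K_t.\tag{7}$$
For $n=1$, the integrand in (4) is nonnegative, and it is at least $\frac12s\log(s/q)$ where $s\ge q$. Therefore
$$D^{KL}(s\|q)\le2B\qquad(s\in\mathcal S,\ q\in\operatorname{conv}\mathcal S).\tag{8}$$
By convexity, $K_t\le2B\gamma_t$. Since $g_t\ge h_t$, inequality (7) yields
$$h_{t+1}\le(1-\delta\gamma_t)h_t+\gamma_t(\zeta+2B).$$
By induction, $h_t\le2E$ for $1\le t\le T$. Also $K_t\le2E$ for $1\le t<T$.

**Step 2: a weighted recursion.** Multiply (7) by $\tau_t^{3/2}$. Use $\tau_t^{3/2}-\tau_{t-1}^{3/2}\le\frac32\delta\sqrt{\tau_t}$ and $0\le h_t\le g_t$ to obtain
$$\tau_t^{3/2}h_{t+1}-\tau_{t-1}^{3/2}h_t+\frac\delta2\sqrt{\tau_t}\,g_t\le\frac{4\zeta}{\sqrt{\tau_t}}+\tau_t^{3/2}K_t.\tag{9}$$

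**Step 3: blocks.** Fix $u\le T$ with $\tau_u\ge32$. Starting from $t_0=u$, define
$$\omega_j=\tau_{t_j},\qquad t_{j+1}=t_j-\lfloor\omega_j/16\rfloor,\qquad I_j=\{t_{j+1},\dots,t_j-1\}$$
for $j=0,\dots,J$, where $J$ is the first index with $\omega_J<32$. For these indices,
$$\frac{\omega_j}{32}\le|I_j|\le\frac{\omega_j}{16},\qquad\frac{15}{16}\,\omega_j\le\omega_{j+1}\le\Big(1-\frac\delta{32}\Big)\omega_j .$$
In particular $\omega_J\ge30$, so $I_J$ consists of one index $t_*\ge1$, with $\tau_{t_*}<32$. Since $\sqrt{\omega_{j+1}}\le(1-\delta/64)\sqrt{\omega_j}$, we also have
$$\sum_{j<J}\sqrt{\omega_j}\le64\sqrt{\tau_u}/\delta.\tag{10}$$

For $j<J$, let $b_j$ minimize $g_t$ over $I_{j+1}$. On $I_j\cup I_{j+1}$ we have $\frac78\omega_j\le\tau_t\le\omega_j$. Together with $|I_{j+1}|\ge\omega_j/35$, this gives
$$\omega_j^{3/2}g_{b_j}\le40\sum_{t\in I_{j+1}}\sqrt{\tau_t}\,g_t .$$

The window $\{b_j,\dots,t_j-1\}$ contains $I_j$ and has length $n\in[\omega_j/32,\omega_j/8]$. Thus $n\gamma_t\in[1/16,2/7]$ on it, and Lemma 9 gives
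$$\sum_{t\in I_j}\tau_t^{3/2}K_t\le40\theta\sum_{t\in I_{j+1}}\sqrt{\tau_t}\,g_t+\sqrt{\omega_j}\Big(\theta N+\frac{4096B}\theta\Big).\tag{11}$$

**Step 4: absorption.** Take $\theta=\delta/256$, so that $40\theta\le\delta/4$ and $64\theta/\delta=1/4$. Sum (9) over $t_*\le t<u$.

By Step 1, the initial term $\tau_{t_*-1}^{3/2}h_{t_*}$ and the term $\tau_{t_*}^{3/2}K_{t_*}$ are at most $cE$. The terms in $\zeta$ sum to at most $8\zeta\sqrt{\tau_u}/\delta$. The remaining terms are bounded by (10) and (11), because the blocks are disjoint. Since $\tau_{u-1}^{3/2}\ge\frac12\tau_u^{3/2}$, we obtain
$$\frac12\tau_u^{3/2}h_u+\frac\delta4\sum_{t=t_*}^{u-1}\sqrt{\tau_t}\,g_t\le\sqrt{\tau_u}\Big(\frac N4+cE\Big).\tag{12}$$

Let $u$ attain the maximum defining $N$. If $\tau_u<32$, then $N\le64E$ by Step 1. Otherwise (12) gives $N/2\le N/4+cE$. In either case $N\le cE$, which is the bound on $h_T$.

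Finally, suppose $\tau_T\ge64$ and apply (12) with $u=T$. At least $\tau_T/(4\delta)$ indices in the sum have $\tau_t\ge\tau_T/2$. Hence $\min_{1\le t<T}g_t\le cE/\tau_T$. ∎

### A.3 Proof of Lemma 4

The integrand in (4) is $s_i^2\psi(m)$, where
$$\psi(x)=\frac{1+\log(1+x/q)}{q+x}$$
is nonincreasing in $x\ge0$.

(i) We have $\psi(m)\le\psi(0)=1/q$, so $B_T\le R_1$. Now apply Proposition 2.

(ii) With $y=s_i/(nq)$,
$$s_i^2\psi(m)\le s_i^2\psi(s_i/n)=ns_i\cdot\frac{y\,(1+\log(1+y))}{1+y}.$$
The fraction is at most $y$ when $y\le1$, and at most $2+\log y$ when $y>1$. In both cases it is at most $2y^a/a$. Integration gives the bound $(2/a)n^{1-a}R_a$.

(iii) Assign each index $i$ to one of the $N$ sets that contains $s_i$. Let $\pi_j$ be the fraction of indices in a nonempty group $j$, and let $m_j$ be the average of its atoms. Put $L_j=1+\log(1+m_j/q)$. Then
$$\psi(m)\le\psi(\pi_jm_j)\le\frac{L_j}{\pi_jm_j}.$$
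Group $j$ therefore contributes to (4) at most the average, over its members, of
$$\int\frac{s_i^2L_j}{m_j}\le\Big(\int\frac{s_i^4}{m_j^3}\Big)^{1/2}\Big(\int m_jL_j^2\Big)^{1/2}.$$
The first factor is at most $\sqrt K$.

For the second factor, let $X=(a\log(m_j/q)-\log R_a)_+$. Markov's inequality gives $m_j(X>x)\le e^{-x}$, so $\int m_jX^2\le2$. Since $L_j\le2+(\log R_a+X)/a$, this factor is at most
$$2+\frac{\log R_a+\sqrt2}{a}\le\frac4a\log(eR_a).$$
Summing over the groups proves the claim. ∎

### A.4 Proof of Theorem 5

We first show that nearly disjoint atoms force a large pruning error.

**Lemma 10.** *Let $s_1,\dots,s_N\in\mathcal A$, let $\mathsf E_1,\dots,\mathsf E_N$ be disjoint sets, and let $\eta>0$. Suppose that $s_i(\mathsf E_i)\ge\eta$ and $\sum_{j\ne i}s_i(\mathsf E_j)\le\eta/8$ for all $i$. Then $\varepsilon_{\lfloor N/2\rfloor}\ge\eta/8$.*

*Proof.* The case $N=1$ holds because $\varepsilon_0=2$. Otherwise, let $m$ be the uniform mixture of the $s_i$, and let $q$ be a mixture of at most $N/2$ of them. Let $\mathsf E$ be the union of the sets $\mathsf E_i$ whose atoms $q$ does not use. Then $m(\mathsf E)\ge\eta/2$ and $q(\mathsf E)\le\eta/8$. The triangle inequality in $L^2(\mathsf E)$ gives
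$$\int(\sqrt m-\sqrt q)^2\ge\big(\sqrt{\eta/2}-\sqrt{\eta/8}\big)^2=\eta/8.\qquad∎$$

**Lemma 11.** *For any $s_1,\dots,s_n\in\mathcal A$, the function $U=\sum s_i^2/\sum s_i$ satisfies*
$$\int U\le2^{14}\sum_{k=0}^{n-1}\varepsilon_k\log\frac{en}{k+1}.$$

*Proof.* For $I\subset\{1,\dots,n\}$ and $i\in I$, let
$$\mathsf E_i^I=\Big\{s_i>32\sum_{j\in I\setminus\{i\}}s_j\Big\}.$$
For fixed $I$ these sets are disjoint. We claim that
$$\sum_{i\in I}s_i(\mathsf E_i^I)\le128\sum_{k=0}^{|I|-1}\varepsilon_k.\tag{13}$$

For $\eta\in\{1,\frac12,\frac14,\dots\}$, let $I_\eta$ consist of the $i\in I$ with $\eta\le s_i(\mathsf E_i^I)<2\eta$. If $I_\eta$ is nonempty, then
$$\sum_{j\in I_\eta}\ \sum_{i\in I_\eta\setminus\{j\}}s_j(\mathsf E_i^I)\le\frac1{32}\sum_{i\in I_\eta}s_i(\mathsf E_i^I)<\frac{\eta|I_\eta|}{16}.$$
So the inner sum is at most $\eta/8$ for more than half of the $j\in I_\eta$. Lemma 10, applied to these indices, gives $\varepsilon_{\lfloor|I_\eta|/4\rfloor}\ge\eta/8$. By monotonicity of $\varepsilon_k$,
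$$|I_\eta|\le4\,\#\{0\le k<|I|:\eta\le8\varepsilon_k\}.$$
Multiply by $2\eta$ and sum over $\eta$. The dyadic numbers not exceeding $8\varepsilon_k$ sum to at most $16\varepsilon_k$, which proves (13).

Now form $I$ by including each index independently with probability $\rho\in(0,1]$. Write $S=\sum_{i=1}^ns_i$, and fix a point at which $s_i>64\rho S$. Conditionally on $i\in I$, Markov's inequality gives $\sum_{j\in I\setminus\{i\}}s_j\le2\rho S$ with probability at least $1/2$. In that event the point lies in $\mathsf E_i^I$. Taking expectations in (13),
$$\frac\rho2\sum_{i=1}^ns_i\big(\{s_i>64\rho S\}\big)\le128\sum_{k<n}\varepsilon_k\Pr(|I|>k)\le128\sum_{k<n}\varepsilon_k\min\Big(1,\frac{\rho n}{k+1}\Big).$$
Since $s_i/S=64\int_0^1\mathbf 1\{s_i>64\rho S\}\,d\rho$, Tonelli's theorem yields
$$\int U\le64\cdot256\sum_{k<n}\varepsilon_k\int_0^1\min\Big(\frac1\rho,\frac n{k+1}\Big)d\rho .$$
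The last integral equals $\log(en/(k+1))$. ∎

**Proof of (5).** Fix a batch as in (4). Its averaged integrand is at most $U\,(1+\log(1+m/q))$, and $m\le U\le nm$. Put $Y=(enR)^{1/a}\ge e^{1/a}$.

The region $m/q\le Y$ contributes at most $(2+\log Y)\int U$.

The function $(2+\log y)/y^a$ decreases for $y\ge Y$. Hence the region $m/q>Y$ contributes at most
$$n\,\frac{2+\log Y}{Y^a}\int m\,(m/q)^a\le2+\log Y .$$
Since $\int U\ge1$ and $\log Y\ge1$, the total is at most $6\log Y\int U$. Lemma 11 and $n\le T$ give (5).

**Proof of (6).** For a run with the exact oracle, (1), (2) and (8) give
$$h_1=h_0-g_0+D^{KL}(s_0\|q_0)\le2B_T(\mathcal A).$$
The batch curvature is monotone in the family. Theorem 3 therefore gives $W_T\le cB_T(\mathcal A)/T$, and (5) gives the upper bound.

For the lower bound, run the algorithm on a finite $\mathcal F\subset\mathcal A$ with a target $m\in\operatorname{conv}(\mathcal F)$. Then $f^\star=0$, and $q_T$ uses at most $T$ members of $\mathcal F$. Moreover,
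$$h_T=D^{KL}(q_T\|m)\ge\int(\sqrt{q_T}-\sqrt m)^2 .$$
Taking the supremum over $\mathcal F$ and $m$ gives $W_T\ge\varepsilon_T$.

The remaining assertions follow from (6), because $\sum_{k=1}^Tk^{-\beta}\log(eT/k)=O(T^{1-\beta})$ for each $\beta<1$. ∎

### A.5 Proof of Proposition 6

(i) Work on $\{0,\dots,T\}$ and put $\eta=T^{-\beta}\le1/4$. Let $w$ give mass $\eta/T^3$ to each $i\ge1$, and its remaining mass to $0$. Obtain $w_i$ from $w$ by moving mass $\eta$ from $0$ to $i$. Let $\mathcal A=\{w,w_1,\dots,w_T\}$.

In the sum defining $R_{\beta/3}$, the point $0$ contributes at most $2$. The point with added mass contributes at most $2\eta(2T^3)^{\beta/3}\le4$. The other points contribute at most $1$ in total. Thus $R_{\beta/3}\le7$.

Any two mixtures are within $L^1$ distance $2\eta$, and this distance dominates the squared Hellinger distance. So $\varepsilon_k\le2\eta\le2k^{-\beta}$ for $1\le k\le T$. For $k>T$ we have $\varepsilon_k=0$.

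Let $p(i)=\eta/T^2$ for $i\ge1$ and $p(0)=1-\eta/T$, and start from $q_0=w$. Then
$$\langle w_i-w,\log(q_t/p)\rangle=\eta\Big(\log\frac{q_t(i)}{p(i)}-\log\frac{q_t(0)}{p(0)}\Big).$$
The ratio at $0$ is at least $1/2$. The ratio at $i$ equals $1/T<1/2$ if $w_i$ has not yet been selected. If it has been selected, its weight is at least $2/(t(t+1))\ge T^{-2}$, so the ratio is at least $1$.

The exact oracle therefore returns a new $w_i$ at each $t=0,\dots,T-1$. Hence $q_T$ gives mass $x\ge\eta$ to $\{1,\dots,T\}$, a set of $p$-mass $\eta/T$. By data processing,
$$f(q_T)\ge x\log(xT/\eta)-x\ge\eta(\log T-1).$$
Finally, $f^\star\le f(w)\le-\log(1-\eta/T)\le\eta$.

(ii) On three points, put $u_x=(\frac13+\frac x6,\frac13-\frac x6,\frac13)$. Let
$$\eta=\frac1{13\sqrt T},\qquad p=\Big(\frac13-\eta,\ \frac13-\eta,\ \frac13+2\eta\Big),\qquad\mathcal A=\{u_1,u_{-1},p\}.$$
All entries lie in $[1/6,1/2]$, so $R_1\le3$. There are three atoms, so $\varepsilon_3=0$.

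For $0<|x|\le1$, direct calculation gives
$$\langle u_{-\operatorname{sign}x}-u_0,\log(u_x/p)\rangle=-\frac16\log\frac{1+|x|/2}{1-|x|/2}\le-\frac{|x|}6,$$
$$\langle p-u_0,\log(u_x/p)\rangle=-\eta\log\Big(1-\frac{x^2}4\Big)+2\eta\log\frac{1-3\eta}{1+6\eta}\ge-24\eta^2>-\frac1{6T}.$$
So the oracle returns $u_{-\operatorname{sign}x}$ at $u_x$ whenever $|x|\ge1/T$.

Start from $q_0=u_{-1}$. By induction, $q_t=u_{x_t}$ for $1\le t\le T$, where
$$x_t=(-1)^{t+1}\frac{2\lceil t/2\rceil}{t(t+1)},\qquad|x_t|\ge\frac1{t+1}.$$
Thus $\|q_T-p\|_1\ge4\eta$. Since $f^\star=0$, Pinsker's inequality gives $h_T\ge8\eta^2\ge1/(22T)$. ∎

### A.6 Proofs of Corollaries 7 and 8

Let $s=\mathcal N(\mu,\Sigma)$, $s'=\mathcal N(\mu',\Sigma')$ and $\Sigma_a=(1+a)\Sigma'-a\Sigma$. If $\Sigma_a\succ0$, completing the square gives
$$\log\int s\Big(\frac s{s'}\Big)^a=\frac{a(1+a)}2(\mu-\mu')^\top\Sigma_a^{-1}(\mu-\mu')+\frac12\log\frac{(\det\Sigma')^{1+a}}{(\det\Sigma)^a\det\Sigma_a}.\tag{14}$$

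**Lemma 12.** *For $L\ge d\sigma^2$, let $\mathcal S_L$ consist of the Gaussians with $\Sigma\succeq\sigma^2I$ and $\|\mu\|^2+\operatorname{tr}\Sigma\le L$. Then $\sup_TB_T(\mathcal S_L)$ is bounded by a polynomial in $L/\sigma^2$ that depends only on $d$.*

*Proof.* For $a=\sigma^2/(2L)$ we have $\Sigma_a\succeq\Sigma'/2$. Then (14) gives
$$\log R_a\le4+\frac d2\big(\log2+a\log(L/\sigma^2)\big)\le4+d.$$
A grid divides $\mathcal S_L$ into polynomially many cells, within each of which $\|\mu-\mu'\|\le\sigma$ and $\|\Sigma-\Sigma'\|_{\rm op}\le\sigma^2/10$. In a cell, $\Sigma_3\succeq0.7\,\Sigma'$ and $\Sigma\succeq0.9\,\Sigma'$, so $\log R_3\le9+d$. Apply Lemma 4(iii). ∎

**Proof of Corollary 7.** Here $C$ denotes constants independent of $t$ and $T$. The weight of $s_0$ in $q_t$ is $2/(t(t+1))\ge t^{-2}$. Hence
$$\log(q_t/p)(z)\ge\frac{\|z\|^2}{2v}-2\log t-C .$$
Write $X(s)=\mathbb E_s\|z\|^2$. On $\mathcal A$ we have $-C\le H(s)\le\frac d2\log(2\pi eX(s)/d)$. Since $\lambda_t\le1$, it follows that
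$$\operatorname{RELBO}_t(s)\le C+2\log t-\frac{X(s)}{4v}.$$
In particular, the RELBO is bounded above.

Also $q_t\le(2\pi\sigma^2)^{-d/2}$, so $\operatorname{RELBO}_t(s_0)\ge-C$. Near-optimality of $s_t$ then implies that $s_0,\dots,s_{T-1}\in\mathcal S_L$ with $L=C\log(eT)$.

Comparing $\operatorname{RELBO}_t(s_t)$ with $\operatorname{RELBO}_t(s)$ for every $s\in\mathcal A$ gives
$$\langle q_t-s_t,\log(q_t/p)\rangle\ge g_t-\gamma_t\Big(1+H(s_t)-\inf_{\mathcal A}H\Big).$$
So (3) holds for $t<T$ with $\delta=1$ and $\zeta\le CL$. Theorem 3 with $\mathcal S=\mathcal S_L$, together with Lemma 12, completes the proof. ∎

**Proof of Corollary 8.** (i) The Gaussian case is Lemma 12. In the Cauchy case the ratios $s/s'$ are uniformly bounded, so $R_1<\infty$ and Lemma 4(ii) applies with $a=1$.

For Laplace densities with scales $\ell_i$ and $\ell_i'$, and for $a\le3$, compactness gives
$$s\,(s/s')^a\le C\exp\Big(-\sum_i\Big(\frac{1+a}{\ell_i}-\frac a{\ell_i'}\Big)|z_i|\Big).$$
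Thus $R_a<\infty$ for small $a$. Also $R_3<\infty$ on each of finitely many cells in which all $\ell_i/\ell_i'\le1.1$. Apply Lemma 4(iii).

(ii) Consider two members of $\mathcal G_d$ with $(1+a)v_i'-av_i\ge\xi$ for all $i$, where $0<\xi\le1$. The function
$$v_i\longmapsto(1+a)\log v_i'-a\log v_i-\log\big((1+a)v_i'-av_i\big)$$
vanishes at $v_i'$, together with its first derivative. Its second derivative is at most $a+a^2/\xi^2$ between $v_i'$ and $v_i$. Hence (14) gives
$$\log\int s\,(s/s')^a\le C(a,\xi)\big(\|\mu-\mu'\|^2+\|v-v'\|^2\big)\le8\,C(a,\xi)\,r^2.\tag{15}$$
For any $a<1/(\kappa-1)$, this holds throughout $\mathcal G_d$ with $\xi=1-a(\kappa-1)$. Lemma 4(ii) and the bound $W_T\le cB_T/T$ give $W_T=O(T^{-a})$, uniformly in $d$.

For the lower bound, take $d=2T$. Let $s_i\in\mathcal G_d$ be centered, with variance $\kappa$ in coordinate $i$ and variance one elsewhere. Let $\bar\Phi$ be the standard normal tail function. By continuity there is $u>0$ with $\bar\Phi(u/\sqrt\kappa)=16d\,\bar\Phi(u)$. Put
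$$\eta=\tfrac12\bar\Phi(u/\sqrt\kappa),\qquad\mathsf E_i=\{z:z_i>u,\ z_j\le u\text{ for all }j\ne i\}.$$
These sets are disjoint, and
$$s_i(\mathsf E_i)\ge2\eta\,(1-d\,\bar\Phi(u))\ge\eta,\qquad\sum_{j\ne i}s_i(\mathsf E_j)\le d\,\bar\Phi(u)=\eta/8 .$$
Lemma 10 and (6) give $W_T\ge\varepsilon_T\ge\eta/8$.

As $d\to\infty$ we have $u\to\infty$, with $\log d\sim(1-1/\kappa)u^2/2$ and $\log\eta\sim-u^2/(2\kappa)$. Therefore $\eta=T^{-1/(\kappa-1)+o(1)}$.

(iii) Choose $i_0$ such that $b_i\le1/10$ for all $i>i_0$. Divide the range of each of the first $i_0$ variances into intervals of length at most $1/10$. The number of resulting cells is bounded independently of $d$.

Within a cell, $|v_i-v_i'|\le1/10$ for every $i$, so (15) applies with $a=3$ and $\xi=0.7$. Part (ii) supplies a dimension-free bound on $R_a$ for a small $a$. Lemma 4(iii) now bounds $B_T$ uniformly in $T$ and $d$. ∎
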